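# Backdoor Learning Beyond Frozen Gates: Optimal Error, Full Loss Curves, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisoned samples are often fitted before clean ones. Cheng, Zhou and Pan explain this for a ReLU network of width $k$ through a frozen-gate signal, which predicts one early SGD step up to an error of order $k^{-1/2}$. We strengthen their theorem for one-pass SGD in the same model. First, we determine the true order of the error: it scales as $1/k$, and the approximation remains accurate $d^2$ times longer in dimension $d$. Second, for rare poisoning, we derive the clean and poisoned loss curves on every bounded interval of training time, including after the gates move and the hinge saturates. These curves give a sharp threshold for faster fitting of poisoned samples. It lies strictly below the frozen-gate prediction, and at high signal-to-noise ratio the transition is discontinuous. The same equations describe when the poisoned group keeps its lead and how fast clean fine-tuning removes the trigger weights.

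## 1 Introduction

A backdoor attacker stamps a trigger on a few training inputs and relabels them. Although these inputs are rare, their loss often falls faster than that of the clean data [12]. This raises a quantitative question: *exactly when does SGD fit the poisoned group first?*

Cheng, Zhou and Pan [5] introduced a directional model for this question. Their main theorem approximates a group's expected loss decrease, given that the current sample belongs to that group, by a signal computed at initialization. Three issues remain: (i) the error bound exceeds the signal on most of the stated horizon when the dimension is large; (ii) the effect of one group's samples on the other group's loss is omitted; and (iii) the theorem gives no information once gates move appreciably or samples reach the margin.

**Our perspective.** While the hinge is active, the neurons do not interact, and averaging over the data smooths their gates. First-order gate effects then cancel between positive and negative neurons. Later, a rare trigger acts as a bias that only poisoned inputs see. This bias can have two stable growth rates, and the short phase in which the weights outgrow their initialization selects between them.

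**Related work.** The closest result is [5, Theorem 1]. Li and Liu [10] give conditions for attack success in two-layer CNNs. Flynn et al. [6] and Seddik and Seddik [16] analyze loss minimizers for generalized linear models and for a quadratic neuron, respectively. The latter identify the product of poisoning ratio and squared trigger strength as the relevant parameter for linear models, and show that feature learning can help the attacker. A similar product governs the linearized training of spurious features [17]. Jain et al. [8] find crossings of group loss curves for linear classifiers, and LaBonte and Muthukumar [9] analyze shortcut learning in an XOR model. These works do not give the loss curves or the threshold studied here.

Several of our tools have precedents. The reflection argument for symmetric data appears in [13]. The decoupling of neurons underlies work on early alignment [3, 14] and hinge dynamics [15]. Kernel variation of order $1/k$ is known for smooth activations [7]. ODE limits of SGD are well established [1, 2]. Our limit starts at a singular point and can leave it in more than one way, so we must also prove which solution SGD follows.

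**Contributions.**

- We prove matching upper and lower bounds on the frozen-gate error, and extend the upper bound to cross-group effects (Theorem 1).
- For rare poisoning, we determine the realized loss curves and every neuron's trajectory beyond the active-loss regime (Theorem 2).
- We obtain the exact threshold for an early poisoned-group advantage (Corollary 1), a second threshold for keeping it (Corollary 2), and the decay rate under fine-tuning (Corollary 3).

## 2 Setup and Directional Model

**Data.** We use the model of [5]. Let $y$ be a uniform sign, $z\sim\mathrm{Bernoulli}(\alpha)$ and $\xi\sim\mathcal N(0,I_d)$, all independent, with $d\ge4$. For orthonormal $u_s,u_t$, set
$$x=y\mu_su_s+z\mu_tu_t+\xi,\qquad \hat y=(1-z)y+z .$$
Taking unit noise variance and target label $+1$ loses no generality, by scaling and reflection.

**Training.** The network has fixed independent uniform signs $v_j$ and weights initialized as $w_j^0\sim\mathcal N(0,\sigma_w^2I)$. With $\theta_j=\sqrt k\,w_j$, SGD on the hinge loss reads
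$$f^n(x)=\frac1k\sum_{j=1}^kv_j(\theta_j^n\cdot x)_+,\qquad \theta_j^{n+1}=\theta_j^n+\eta v_j\hat y_nx_n\,\mathbb I\{\theta_j^n\cdot x_n>0,\ \hat y_nf^n(x_n)<1\}.\tag{1}$$
Each step uses a fresh sample. The typical norm of $\theta_j^0$ is $r=\sigma_w\sqrt{kd}$. Let $W^0$ collect the initial weights and signs. The group losses are $L_z^n=\mathbb E[(1-\hat yf^n(x))_+\mid z]$, with the expectation over a test point only.

We write $\Phi,\varphi$ for the standard normal distribution function and density, and $\hat\theta=\theta/\|\theta\|$.

## 3 The Optimal Frozen-Gate Approximation

We first compute the gated signals and then bound the approximation error. All proofs are in Appendix A.

**Gated signals.** Let $b_z(\theta)=\mathbb E[\hat yx\,\mathbb I\{\theta\cdot x>0\}\mid z]$, and define
$$h_{zz'}=\frac1k\sum_jb_z(\theta_j^0)\cdot b_{z'}(\theta_j^0),\qquad D^n_{zz'}=\mathbb E[L_z^n-L_z^{n+1}\mid z_n=z',W^0].$$
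The diagonal entry $h_{zz}$ is the frozen-gate signal of [5], by their Lemma A4.

**Lemma 1 (Exact gated means).** *Let $a_y=y\mu_su_s+\mu_tu_t$. For $\theta\ne0$,*
$$b_0(\theta)=\tfrac12\mu_su_s,\qquad b_1(\theta)=\tfrac12\sum_{y=\pm1}\big[a_y\Phi(a_y\cdot\hat\theta)+\hat\theta\,\varphi(a_y\cdot\hat\theta)\big].$$
*Moreover, $h_{00}=\mu_s^2/4$ and $\mathbb Eh_{11}\ge\mu_t^2/4+1/(2\pi)$.*

At equal signal strengths the mean poisoned signal is therefore strictly larger. This settles the sign left open in [5, Remark 1].

**Main approximation result.** Put $M=1+\mu_s+\mu_t$ and
$$\varepsilon_n=\frac{M^2\eta(n+d)}r,\qquad \nu_n=Mr+M^2\eta\big(n+1+\sqrt{(n+1)d}\big),\qquad \delta_n=\sqrt{(n+1)d}\;e^{-c/\sqrt{\nu_n}}.$$
In this section $c,C>0$ are universal constants.

**Theorem 1 (Optimal frozen-gate error).**

*(a) For every $n$, $\mathbb E|D_{00}^n-\eta\mu_s^2/4|\le C\eta M^2\delta_n$.*

*(b) If $\varepsilon_n\le c$, then for all $z,z'\in\{0,1\}$,*
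$$\mathbb E|D^n_{zz'}-\eta h_{zz'}|\le C\eta M^2\Big(\frac{\varepsilon_n}{\sqrt k}+\varepsilon_n^2+\delta_n\Big).$$

*(c) Fix $\alpha\in(0,1)$, $\mu_s>0$ and $\mu_t\ge1$. There are $c',C'>0$, depending only on these, such that if $d\ge C'$, $n\ge C'd$ and $\varepsilon_n\le c'$, then*
$$\mathbb E|D^n_{11}-\eta h_{11}|\ge c'\eta\Big(\frac{\varepsilon_n}{\sqrt k}+\varepsilon_n^2\Big)-C'\eta\delta_n .$$

To compare with [5], fix the signal strengths. Their bound is of order $(n+1)\eta^2B^3/(\sigma_w\sqrt k)$, where $B\ge\sqrt d$ bounds the inputs. It is at least of order $\eta d\varepsilon_n$, so it is uninformative outside the range of (b). For $n\ge d$ it is at least of order $\eta d^2\varepsilon_n$. Theorem 1 replaces $d^2\varepsilon_n$ by $\varepsilon_n/\sqrt k+\varepsilon_n^2$, which is of order $1/k$ in the original parameters. The informative window grows from $\eta n\ll r/d^2$ to $\eta n\ll r$.

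The term $\delta_n$ accounts for Gaussian tails reaching the hinge, which [5] handles by conditioning on bounded inputs. Under their initialization condition, $r=O(d^{-1/2})$. Then $\delta_n\le\sqrt{(n+1)d}\,e^{-\Omega(d^{1/4})}$, both on their horizon and in the range of (b).

## 4 From Moving Gates to Full Loss Curves

We now turn to $\eta n\gg r$, where the weights have outgrown their initialization.

**Assumption 1 (Rare poisoning).** *Fix $\mu=\mu_s>0$ and $\lambda>0$. Consider a sequence of problems with $k\to\infty$, $\alpha\to0$, $\alpha\mu_t^2=\lambda\mu^2$, and*
$$r\mu_t\to0,\qquad \frac{\mu_t^2\log k}d\to0,\qquad \frac{\eta(d+\mu_t^4)\log^3k}r\to0 .$$

The second condition makes the trigger small relative to the input norm. Given it, the first follows from the initialization condition of [5]. An example is $k=d$, $\alpha=d^{-1/2}$, $r=d^{-2}$, $\eta=d^{-4}$.

**Selection of the trigger slopes.** Let $G,G'$ be standard normal variables, independent of each other and of $y$. Put $Y=y+G/\mu$ and $X=1+G/\mu$, and let $H$ be the distribution function of $Y$. Define
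$$K(u,g)=\Pr(uY+G'<g)=\frac12\sum_{y=\pm1}\Phi\Big(\frac{g+yu}{\sqrt{1+u^2/\mu^2}}\Big),$$
and let $g_\pm$ solve
$$g_\pm'(u)=2\lambda K(u,\pm g_\pm(u)),\qquad g_\pm(0)=0.\tag{2}$$

**Lemma 2 (Selected slopes).** *The limits $\gamma_\pm=\lim_{u\to\infty}g_\pm(u)/u$ exist, satisfy $\gamma_\pm=2\lambda H(\pm\gamma_\pm)$, and increase strictly with $\lambda$. For each $\mu$, the inequality $2\lambda H'(\gamma_+)<1$ holds for all $\lambda>0$ with at most one exception.*

Call $\lambda$ *regular* when this inequality holds. The fixed-point equation for $\gamma_+$ may have two stable roots, and (2) chooses one.

**Limiting dynamics.** Measure time by $\tau_n=\mu^2\eta n/2$. For a semantic amplitude $A$ and trigger biases $\beta_\pm$, define
$$\bar f=\tfrac12\big[(AY+\beta_+)_+-(-AY-\beta_-)_+\big],\qquad \kappa(A)=\frac{\varphi(\mu(2/A-1))}{\mu A},$$
and $\pi_\pm=\Pr\big(\pm(AY+\beta_\pm)>0,\ \bar f<1\big)$. Consider the system
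$$A'=\mathbb E[X\,\mathbb I\{AX<2\}],\qquad \beta_\pm'=2\lambda\pi_\pm-\kappa(A)\beta_\pm,\tag{3}$$
with loss curves $\ell_0=\mathbb E(1-AX/2)_+$ and $\ell_1=\mathbb E(1-\bar f)_+$.

**Theorem 2 (Full loss dynamics).** *Let $\lambda$ be regular. System (3) has exactly one solution on $(0,\infty)$ with $A/\tau\to1$ and $\beta_\pm/\tau\to\gamma_\pm$ as $\tau\downarrow0$. Under Assumption 1, fix $S<\infty$ and any $U_k\to\infty$. Uniformly over $U_kr\le\tau_n\le S$, $j\le k$ and $z\in\{0,1\}$,*
$$L_z^n=\ell_z(\tau_n)+o_P(\tau_n),$$
$$\big\|v_j\theta_j^n-A(\tau_n)u_s/\mu\big\|+\big|v_j\mu_t\,\theta_j^n\cdot u_t-\beta_{v_j}(\tau_n)\big|=o_P(\tau_n).$$
*If only clean samples are used after a fixed time $\tau_{\rm ft}>0$, the same holds with $\lambda$ replaced by $0$ in (3) after $\tau_{\rm ft}$.*

Theorem 2 concerns the realized losses of a single run. Its horizon is any constant, whereas that of [5] is $\tau=O(1/d)$.

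**Poisoned-clean separation.** With cross-group terms included, frozen gates predict the rate $(1-\alpha)h_{z0}+\alpha h_{z1}$ for group $z$. By Lemma 1, these rates tend to $\mu^2/4$ and $\lambda\mu^2/4$. The predicted ratio is thus $\lambda$, with threshold $1$. The gap condition of [5, Corollary 2] likewise requires $\lambda\ge1$. The true ratio is
$$R(\lambda)=\int_{-\gamma_-}^{\gamma_+}H(u)\,du .$$

**Corollary 1 (Sharp separation threshold).**

*(a) Under Assumption 1, if $\lambda$ is regular and $r\ll\eta n\ll1$, then*
$$\frac{L_1^0-L_1^n}{L_0^0-L_0^n}\to R(\lambda)\quad\text{in probability}.$$

*(b) For every $\mu$ and $\lambda$, $\lambda<R(\lambda)<2\lambda$. There is $\lambda_c(\mu)\in[1/2,1)$ with $R<1$ below $\lambda_c$ and $R>1$ above it.*

*(c) For large $\mu$, $\lambda_c\in[2/3,4/5]$ and $R$ is discontinuous at $\lambda_c$. As $\mu\to\infty$, uniformly for $\lambda\in[0.6,0.9]$,*
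$$R(\lambda)=\begin{cases}\lambda+o(1),&\lambda<\lambda_c,\\ (5\lambda-1)/2+o(1),&\lambda>\lambda_c.\end{cases}$$

For $\lambda_c<\lambda<1$, frozen gates therefore predict the wrong ordering. When $rB^2\to0$, this happens inside the horizon of [5]. In (c), the ratio jumps from at most $4/5+o(1)$ to at least $7/6-o(1)$. The jump occurs when the positive neurons stay open on poisoned inputs from the non-target class.

**Later training and fine-tuning.** An early advantage need not last.

**Corollary 2 (Keeping the lead).** *Fix $\lambda>1$ and let $\mu\to\infty$. Put $\beta(\tau)=\lambda\tau+\lambda\min\{\tau,2/(1+2\lambda)\}$. Uniformly on $[0,2]$,*
$$\ell_0\to1-\frac\tau2,\qquad \ell_1\to\frac12\Big(1-\frac{\beta+\tau}2\Big)_++\frac12\Big(1-\frac{\beta-\tau}2\Big)_+ .$$
*If $\lambda>(1+\sqrt5)/2$, the limiting poisoned curve lies below the clean curve on $(0,2)$ and reaches zero first. If $\lambda<(1+\sqrt5)/2$, the clean curve overtakes it before $\tau=2$.*

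**Corollary 3 (Clean fine-tuning).** *After time $\tau_{\rm ft}$,*
$$\beta_\pm(\tau)=\beta_\pm(\tau_{\rm ft})\exp\Big(-\int_{\tau_{\rm ft}}^\tau\kappa(A(u))\,du\Big).$$
*The rate $\kappa(A(\tau))$ has a positive limit as $\tau\to\infty$. This limit is $(e/2+o(1))\mu^{-3}\varphi(\mu)$ as $\mu\to\infty$.*

In the limiting dynamics, fine-tuning thus removes the trigger weights, but its eventual rate is exponentially small in $\mu^2$.

## 5 Discussion and Limitations

**Scope of the model.** We keep the binary Gaussian model and fixed output layer of [5]. We require fresh samples, so repeated passes over a small training set are not covered.

**Limitations.** Theorem 1 is non-asymptotic, but we do not claim that its dependence on $M$ is optimal. Theorem 2 gives no convergence rate and excludes at most one value of $\lambda$. Full loss curves at a fixed poisoning ratio, and the multi-class case, are not treated.

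## References

[1] L. Arnaboldi, L. Stephan, F. Krzakala, B. Loureiro. From high-dimensional & mean-field dynamics to dimensionless ODEs. arXiv:2302.05882, 2023.

[2] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030, 2022.

[3] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

[4] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.

[5] H. Cheng, Q. Zhou, S. J. Pan. A theoretical analysis of backdoor learning as simplicity-biased optimization dynamics. *NeurIPS*, 2026.

[6] D. Flynn, H. Y. Goldhirsh, J. P. Keating, I. Seroussi. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

[7] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. *ICML*, 2020.

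[8] A. Jain, R. Nobahari, A. Baratin, S. Sarao Mannelli. Bias in motion: Theoretical insights into the dynamics of bias in SGD training. arXiv:2405.18296, 2024.

[9] T. LaBonte, V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

[10] B. Li, W. Liu. A theoretical analysis of backdoor poisoning attacks in convolutional neural networks. *ICML*, 2024.

[11] L. Perko. *Differential Equations and Dynamical Systems*, 3rd ed. Springer, 2001.

[12] Y. Li, X. Lyu, N. Koren, L. Lyu, B. Li, X. Ma. Anti-backdoor learning: Training clean models on poisoned data. *NeurIPS*, 2021.

[13] K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.

[14] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

[15] F. Pellegrini, G. Biroli. An analytic theory of shallow networks dynamics for hinge loss classification. arXiv:2006.11209, 2020.

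[16] I. Seddik, M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

[17] Y. Yang, E. Gan, G. K. Dziugaite, B. Mirzasoleiman. Identifying spurious biases early in training through the lens of simplicity bias. *AISTATS*, 2024.

## A Proofs of the Theoretical Results

For martingale differences $d_m$ in a Hilbert space and $p\ge2$, the inequalities of Burkholder [4], Doob and Minkowski give
$$\Big\|\sup_n\big\|\textstyle\sum_{m\le n}d_m\big\|\Big\|_{L^p}\le p\Big(\sum_m\|d_m\|_{L^p}^2\Big)^{1/2}.\tag{A1}$$
All weight vectors below are almost surely nonzero. Indeed, $\theta_j^0$ has a density, and given the samples its displacement has finitely many possible values.

### A.1 Proof of Lemma 1

The map $(x,y)\mapsto(-x,-y)$ preserves the clean distribution and the product $yx$, and it complements the gate. Hence $b_0=\frac12\mathbb E[yx\mid z=0]=\frac12\mu_su_s$. The formula for $b_1$ follows from $\mathbb E[\xi\,\mathbb I\{\hat\theta\cdot\xi>-u\}]=\hat\theta\varphi(u)$.

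Over the initialization, $b_1$ has mean $\mu_tu_t/2$. Its deviation from this mean has component $\frac12\mathbb E[|\hat\theta\cdot x|\mid z=1]\ge\varphi(0)$ along $\hat\theta$. Thus $\mathbb E\|b_1\|^2\ge\mu_t^2/4+\varphi(0)^2$. □

### A.2 Proof of Theorem 1

**Step 1: Removing the hinge.** Condition on $z_n=z'$. Let $\vartheta_j^m$ follow (1) without the hinge condition, with the same initialization and samples, and let $\tilde f^m$ be its network. The drift per step has norm at most $\eta M$. By (A1),
$$\|\vartheta_j^m\|_{L^p}\le C\big(r\sqrt p+M\eta m+p^{3/2}M\eta\sqrt{md}\big).$$
For $m\le n+1$ and an independent input $x$ from either group, it follows that $\|\tilde f^m(x)\|_{L^p}\le Cp^2\nu_n$. Optimizing Markov's inequality over $p$ gives $\Pr(|\tilde f^m(x)|\ge1)\le Ce^{-c/\sqrt{\nu_n}}$.

Apply this to the $n+1$ training inputs, and to the test input at times $n$ and $n+1$. Outside these $n+3$ events, the two processes agree and the test loss is linear. In either process, the change at the test point is at most $\eta|x_n\cdot x|$, whose $L^2$ norm is at most $C\eta M^2\sqrt d$. Cauchy–Schwarz yields
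$$\mathbb E|D^n_{zz'}-\tilde D|\le C\eta M^2\delta_n,\qquad \tilde D=\frac1k\sum_jv_j\mathbb E\big[F_z(\vartheta_j^{n+1})-F_z(\vartheta_j^n)\mid W^0\big],\tag{A2}$$
where $F_z(\theta)=\mathbb E[\hat y(\theta\cdot x)_+\mid z]$ and $\nabla F_z=b_z$. Since $b_0$ is constant, $\tilde D=\eta\mu_s^2/4$ when $z=z'=0$. This proves (a).

**Step 2: One neuron.** Fix a neuron's initial data $(\theta^0,v)$. Put
$$\rho=\|\theta^0\|,\qquad \varepsilon=M^2\eta(n+d)/\rho,\qquad \varepsilon'=M^2\eta d/\rho,$$
$$Z=\eta^{-1}v\,\mathbb E[F_z(\vartheta^{n+1})-F_z(\vartheta^n)]-b_z(\theta^0)\cdot b_{z'}(\theta^0).$$
Suppose that $\varepsilon\le1/4$. Let $F=\chi F_z$, where $\chi$ is a fixed smooth function of $\|\theta\|/\rho$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$.

The total drift through step $n+1$ is at most $\rho/4$. Apply (A1) with $p=4$ to the coordinate along $\theta^0$. It shows that $\min(\|\vartheta^n\|,\|\vartheta^{n+1}\|)<\rho/2$ has probability at most $C(M\eta\sqrt{n+1}/\rho)^4$. The function $F_z-F$ is $CM$-Lipschitz. By Cauchy–Schwarz, replacing $F_z$ by $F$ changes $Z$ by $O(M^2\varepsilon\varepsilon')$.

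Define
$$h=\nabla F\cdot b_{z'},\qquad b=(1-\alpha)b_0+\alpha b_1,\qquad \mathcal D=b\cdot\nabla,$$
$$Q(\theta)=\mathbb E[x^\top\nabla^2F(\theta)x\,\mathbb I\{\theta\cdot x>0\}\mid z'].$$
On $\|\theta\|\ge\rho/4$, Lemma 1 gives $\|\nabla^ib_z\|\le C_iM^{1+i}\rho^{-i}$ in operator norm. Therefore, everywhere and for $i,l\le2$,
$$\|\nabla^i\mathcal D^lh\|\le\frac{CM^{2+2l+i}}{\rho^{l+i}},\qquad |Q|\le\frac{CM^4d}\rho,\qquad \|\nabla Q\|\le\frac{CM^5d}{\rho^2}.\tag{A3}$$
The bounds on $Q$ use the following identity, valid for symmetric $J$, $x\sim\mathcal N(a,I)$ and $u=a\cdot\hat\theta$:
$$\mathbb E[x^\top Jx\,\mathbb I\{\theta\cdot x>0\}]=(a^\top Ja+\operatorname{tr}J)\Phi(u)+(2a^\top J\hat\theta-u\,\hat\theta^\top J\hat\theta)\varphi(u).$$

Taylor's formula for the last step gives
$$Z=\mathbb Eh(\vartheta^n)-h(\theta^0)+\tfrac12\eta v\,\mathbb EQ(\vartheta^n)+O(M^2\varepsilon\varepsilon').$$
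For $m\le n$ we have $\mathbb E\|\vartheta^m-\theta^0\|\le CM\eta(n+\sqrt{nd})\le C\rho\varepsilon/M$. Hence $Q(\vartheta^n)$ can be replaced by $Q(\theta^0)$ within the same error.

For $m<n$ and smooth $\psi$, Taylor's formula also gives
$$\mathbb E\psi(\vartheta^{m+1})-\mathbb E\psi(\vartheta^m)=\eta v\,\mathbb E\mathcal D\psi(\vartheta^m)+O\big(\eta^2M^2d\sup\|\nabla^2\psi\|\big).$$
Sum this for $\psi=h$ and then for $\psi=\mathcal Dh$, and use the Lipschitz bound on $\mathcal D^2h$. We obtain
$$Z=vZ_1+Z_2+Z_3,\qquad Z_1=\eta n\,\mathcal Dh(\theta^0)+\tfrac12\eta Q(\theta^0),\qquad Z_2=\tfrac12(\eta n)^2\mathcal D^2h(\theta^0),$$
where, by (A3),
$$|Z_1|\le CM^2\varepsilon,\qquad |Z_2|\le CM^2\varepsilon^2,\qquad |Z_3|\le CM^2(\varepsilon^3+\varepsilon\varepsilon').$$

**Step 3: Averaging.** When $\varepsilon>1/4$, keep the definitions of $Z_1,Z_2$ and use $|Z|\le CM^2\sqrt d$. By the chi-squared lower tail, this event has probability at most $(7\varepsilon_n)^d$. Also $\mathbb E\rho^{-3}\le Cr^{-3}$, since $d\ge4$. Thus, for $\varepsilon_n\le c$,
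$$\mathbb EZ_1^2\le CM^4\varepsilon_n^2,\qquad \mathbb E|Z_2|\le CM^2\varepsilon_n^2,\qquad \mathbb E|Z_3|\le CM^2\varepsilon_n^2\Big(\varepsilon_n+\frac d{n+d}\Big).\tag{A4}$$
Now $\tilde D/\eta-h_{zz'}$ is the average $\bar Z$ of $k$ independent copies of $Z$, and $v$ is independent of $Z_1$. The average of the terms $vZ_1$ therefore has $L^2$ norm at most $CM^2\varepsilon_n/\sqrt k$. Together with (A2), this proves (b).

**Step 4: Lower bound.** Take $z=z'=1$. Put $t=\mu_t\hat\theta\cdot u_t$, $s=\mu_s\hat\theta\cdot u_s$ and $\varphi_0=\varphi(0)$. Where $\chi=1$, Lemma 1 gives
$$h=\tfrac14\mu_t^2+\varphi_0^2+\varphi_0(\mu_t^2+1)t+\varphi_0^2\big[(\mu_t^2+1)t^2+(\mu_s^2+1)s^2\big]+O(|s|^3+|t|^3).$$
Follow the flow $\dot\theta=b(\theta)$ from a unit vector with $s=t=0$. At time zero,
$$\dot t=\alpha\mu_t^2/2>0,\qquad \ddot t=\alpha\varphi_0(\mu_t^2-1)\dot t\ge0.$$
So $\|\theta\|\mathcal Dh$ and $\|\theta\|^2\mathcal D^2h$ are both positive at $s=t=0$. They are bounded continuous functions of $(s,t)$ and do not depend on $d$.

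At initialization, $(s,t)$ is independent of $\rho$ and tends to zero in probability as $d\to\infty$. For large $d$ and $n/d$, it follows that $\mathbb EZ_2\ge c'\varepsilon_n^2$ and $\mathbb E|Z_1|\ge c'\varepsilon_n$. By (A4), $\mathbb E|\bar Z|\ge\mathbb EZ\ge c'\varepsilon_n^2$ after adjusting constants. Khintchine's inequality gives
$$\mathbb E|\bar Z|\ge\frac{\mathbb E|Z_1|}{\sqrt{2k}}-C'\varepsilon_n^2.$$
A suitable convex combination of these two bounds, together with (A2), proves (c). □

### A.3 Proof of Lemma 2

Put $V_\pm(\gamma)=2\lambda H(\pm\gamma)-\gamma$. Since $H$ is Lipschitz,
$$K(u,u\gamma)=H(\gamma)+O(1/u)\quad\text{uniformly in }\gamma.\tag{A5}$$
Thus $\gamma(u)=g_\pm(u)/u\in[0,2\lambda]$ satisfies $u\gamma'=V_\pm(\gamma)+O(1/u)$. The analytic function $V_\pm$ has finitely many zeros in $[0,2\lambda]$. Any other level can eventually be crossed in only one direction, so $\gamma(u)$ converges. Its limit is a zero because $\int^\infty du/u$ diverges.

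Scalar comparison shows that $\gamma_\pm$ is nondecreasing in $\lambda$. The identity $\lambda=\gamma_\pm/(2H(\pm\gamma_\pm))$ makes it strictly increasing.

On $(0,\infty)$, $H''(\gamma)$ has the sign of $\tanh(\mu^2\gamma)-\gamma$. This changes at most once, from positive to negative. Since $(H-\gamma H')'=-\gamma H''$, the set $I=\{\gamma>0:H\le\gamma H'\}$ is an interval, possibly empty. The function $\gamma/H(\gamma)$ is nonincreasing on $I$. A value $\lambda$ fails to be regular exactly when $\gamma_+\in I$. Two such values would contradict strict monotonicity. □

### A.4 Proof of Theorem 2

Constants may now depend on $\mu,\lambda,S$. Write $\Psi(A)=\mathbb E[X\,\mathbb I\{AX<2\}]$ and $\Delta=\mu^2\eta/2$.

**Step 1: The limiting solution.** The function $\Psi$ is smooth on $[0,\infty)$ and decreases strictly from $1$ to a negative limit. Hence $A$ is unique, concave, and increases to the zero $A_\infty$ of $\Psi$. On $(0,S]$,
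$$c\tau\le A\le\tau,\qquad |A/\tau-1|+\kappa(A)\le Ce^{-c/\tau^2}.$$

Use $\log A$ as time and $(\beta_+/A,\beta_-/A,A)$ as state. Near $(\gamma_+,\gamma_-,0)$,
$$\pi_+=H(\beta_+/A)-H(\beta_+/A-2/A),\qquad \pi_-=H(-\beta_-/A).$$
The vector field is therefore $(V_+,V_-,A)$ plus terms vanishing to infinite order at $A=0$. Extend those terms by zero to $A\le0$.

The linearization is diagonal, with entries $V_+'(\gamma_+)<0$, $V_-'(\gamma_-)<0$ and $1$. By the unstable manifold theorem [11, §2.7], the trajectories converging backward to this hyperbolic equilibrium form a curve tangent to the $A$-axis. Exactly one of them has $A>0$. It extends to all $\tau>0$, since (3) is locally Lipschitz for $A>0$ and has linear growth in $\beta_\pm$.

**Step 2: Sampling noise.** Decompose
$$\theta_j^n=\theta_j^0+\eta v_j\sum_{m<n}B_j^m+N_j^n,\qquad B_j^m=\mathbb E_{x,\hat y}\big[\hat yx\,\mathbb I\{\theta_j^m\cdot x>0,\ \hat yf^m(x)<1\}\big],$$
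where $N_j$ is a martingale. Take $p=\log k$. The increments of $N_j$ have $L^p$ norm at most $C\eta\sqrt d$, and those of $\mu_tN_j\cdot u_t$ at most $C\eta\mu_t^2\sqrt p$.

Divide the $m$th increment by $r+\eta m$ and apply (A1), using $\sum_{m\ge1}(r+\eta m)^{-2}\le1/(\eta r)$. Summation by parts costs a factor $2$, and the maximum over $j$ costs $k^{1/p}=e$. Assumption 1 then gives
$$\max_j\sup_n\frac{\|N_j^n\|+\mu_t|N_j^n\cdot u_t|}{r+\tau_n}=o_P(1).$$
Gaussian tail bounds give, uniformly in $j$,
$$\|\theta_j^0\|=(1+o_P(1))r,\qquad \mu_t\big(|\theta_j^0\cdot u_s|+|\theta_j^0\cdot u_t|\big)=o_P(r).$$
Also $\bar v=k^{-1}\sum_jv_j=o_P(1)$.

We work on events of probability tending to one on which these errors have deterministic vanishing bounds. Every $o(\cdot)$ below is uniform in the neuron and in $\tau\le S$.

**Step 3: The semantic coordinate.** Let
$$e_n=|\bar v|+\max_j\|v_j\theta_j^n-A(\tau_n)u_s/\mu\|.$$
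Realize $Y$ as $x\cdot u_s/\mu$ and $X$ as $yY$. On clean inputs, $f^n-AY/2$ has sub-Gaussian norm at most $Ce_n$. The density of $AX/2$ on $[1/2,3/2]$ is bounded uniformly in $A$. For small $e_n$, the events $\{yf^n<1\}$ and $\{AX<2\}$ therefore differ with probability at most $Ce_n\sqrt{\log(1/e_n)}$.

The second event is invariant under the reflection in A.1, so
$$\mathbb E[yx\,\mathbb I\{\theta\cdot x>0,\ AX<2\}\mid z=0]=\tfrac12\mu\Psi(A)u_s\qquad\text{for every }\theta\ne0.$$
Every one-dimensional projection of a clean input is sub-Gaussian. Poisoned inputs contribute $O(\alpha\mu_t)=o(1)$. Consequently,
$$\|B_j^n-\tfrac12\mu\Psi(A)u_s\|\le Ce_n\log(1/e_n)+o(1).\tag{A6}$$
While the errors are small, this gives $e_n\le\epsilon+C\Delta\sum_{m<n}e_m\log(1/e_m)$ with $\epsilon=o(1)$. Comparison with $e'=Ce\log(1/e)$ yields $e_n\le\epsilon^{\exp(-CS)}=o(1)$. Substituting into (A6),
$$\theta_j^n=\theta_j^0+v_jA(\tau_n)u_s/\mu+o(r+\tau_n).\tag{A7}$$

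**Step 4: The drift of the trigger coordinate.** Put $\beta_j^n=v_j\mu_t\theta_j^n\cdot u_t$ and $\xi_t=\xi\cdot u_t$. Since $b_0\cdot u_t=0$, the drift of $\beta_j$ per unit of $\tau$ is
$$2\lambda P_j-(1-\alpha)\Gamma_j+o(1),\tag{A8}$$
where
$$P_j=\Pr(\theta_j\cdot x>0,\ f<1\mid z=1),\qquad \Gamma_j=\frac{2\mu_t}{\mu^2}\mathbb E\big[y\xi_t\,\mathbb I\{\theta_j\cdot x>0,\ yf\ge1\}\mid z=0\big].$$
For $\tau\le\sqrt r$, (A7) gives $\Gamma_j=O(\mu_te^{-c/r})=o(1)$. For $\tau\ge\sqrt r$, we claim that
$$\Gamma_j=\kappa(A)\bar\beta_{v_j}+o(\beta^*/A),\tag{A9}$$
where $\bar\beta_\pm$ is the average of $\beta_i$ over $v_i=\pm1$, and $\beta^*=\max_i|\beta_i|$.

To prove this, write a clean input as $\mu Yu_s+\omega$, with $\omega$ standard Gaussian on $u_s^\perp$. By (A7),
$$v_i\theta_i\cdot x=As_i(Y-T_i(\omega)),$$
where $s_i=1+o(1)$ and $T_i$ is linear with variance $o(1)$. If $\partial$ denotes differentiation along $u_t$, then $\mu_t\partial T_i=-\beta_i/(As_i)$. Moreover,
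$$f=\frac Ak\Big[\sum_{v_i=1}s_i(Y-T_i)_+-\sum_{v_i=-1}s_i(T_i-Y)_+\Big].$$
This is nondecreasing in $Y$, and strictly increasing wherever it is nonzero. So $f=\pm1$ has a unique root $Y_\pm(\omega)$. The root is Lipschitz and piecewise affine. Almost everywhere, $\partial Y_\pm$ is the $s_i$-weighted average of $\partial T_i$ over the neurons active at the root. In particular, $\mu_t|\partial Y_\pm|\le2\beta^*/A$.

Outside a set of $\omega$ of probability $o(1)$, we have $|T_j|+k^{-1}\sum_i|T_i|=o(1)$. Call such $\omega$ typical. For typical $\omega$, $Y_\pm=\pm(2/A)(1+o(1))$, and the active set at $Y_\pm$ differs from $\{i:v_i=\pm1\}$ by $o(k)$ neurons. Hence
$$\mu_t\partial Y_\pm=-\bar\beta_\pm/A+o(\beta^*/A).$$

Take $v_j=1$. Given $\omega$, the event in $\Gamma_j$ has probability
$$\Phi\big(\mu(1-\max\{Y_+,T_j\})\big)\quad\text{if }y=1,\qquad \big[\Phi(\mu(Y_-+1))-\Phi(\mu(T_j+1))\big]_+\quad\text{if }y=-1.$$
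Apply Gaussian integration by parts, $\mathbb E[\xi_t\psi(\omega)]=\mathbb E\,\partial\psi(\omega)$, to these two Lipschitz functions. For typical $\omega$, $\mu_t\partial\psi$ equals $\mu\varphi(\mu(1-2/A))\bar\beta_+/A+o(\beta^*/A)$ for the first, and zero for the second. Elsewhere both are $O(\beta^*/A)$. Averaging over $y$ proves (A9) for $v_j=1$. Changing the signs of $x,y$, all $v_i$ and all $\theta_i$ gives the case $v_j=-1$.

Let $\tilde\beta_j$ be the piecewise linear integral of the drift, started at zero. By Step 2, $\beta_j^n=\tilde\beta_j(\tau_n)+o(r+\tau_n)$. Set $\Lambda_0=0$ and $\Lambda_n=\max_{j,\,1\le m\le n}|\tilde\beta_j(\tau_m)|/\tau_m$. Equations (A8) and (A9) give
$$\Lambda_n\le C+C\Delta\sum_{m<n}\Lambda_m+o(\Lambda_n).$$
Gronwall's inequality yields $\Lambda_n\le C$. Thus $\beta^*\le C(r+\tau)$, and the error in (A9) is $o(1)$.

**Step 5: Selection near the origin.** On poisoned inputs, gate $j$ is open with probability
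$$\frac12\sum_y\Phi\Big(\frac{v_j\beta_j+y\mu\,\theta_j\cdot u_s}{\|\theta_j\|}\Big)=K(A/r,v_j\beta_j/r)+o(1).$$
Here we used (A7), which implies $\|\theta_j\|=(1+o(1))\sqrt{r^2+A^2/\mu^2}$. On these inputs $f$ has sub-Gaussian norm $O(r+\tau)$, so $\Pr(f\ge1\mid z=1)\le Ce^{-c/\tau^2}+o(1)$. Both partial derivatives of $K(u,g)$ are $O(1/(1+u))$, and $\Delta=o(r)$. Therefore, for almost every $\tau$,
$$\tilde\beta_j'=2\lambda K(\tau/r,v_j\tilde\beta_j/r)+O(e^{-c/\tau^2})+o(1).\tag{A10}$$

For fixed $U$, Gronwall's inequality shows that $\tilde\beta_j(ur)/r\to g_{v_j}(u)$ uniformly on $[0,U]$. Now fix a small $\tau_*>0$. By (A5) and (A10), the ratio $q_j=\tilde\beta_j/\tau$ satisfies
$$\tau q_j'=V_{v_j}(q_j)+O(1/U+e^{-c/\tau_*^2})+o(1)\qquad\text{on }[Ur,\tau_*].$$
Since $V_\pm'(\gamma_\pm)<0$, a small interval centered at $\gamma_\pm$ is forward invariant once its radius exceeds a constant multiple of the error. Thus, for large $U$,
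$$\sup_{Ur\le\tau\le\tau_*}|q_j-\gamma_{v_j}|\le\max_\pm\Big|\frac{g_\pm(U)}U-\gamma_\pm\Big|+\frac CU+Ce^{-c/\tau_*^2}+o(1).$$
The same invariance argument applies to the solution of (3), and gives $|\beta_\pm/\tau-\gamma_\pm|\le Ce^{-c/\tau_*^2}$ on $(0,\tau_*]$. Put $E(\tau)=\max_j|\tilde\beta_j(\tau)-\beta_{v_j}(\tau)|$. Letting $U\to\infty$, we find that
$$E(\tau)/\tau\le Ce^{-c/\tau_*^2}+o(1)\tag{A11}$$
at $\tau=\tau_*$ and uniformly on $[U_kr,\tau_*]$.

**Step 6: The remaining trajectory.** On poisoned inputs, (A7) gives $v_j\theta_j\cdot x=AY+\beta_j+o(1)$ in $L^2$. Hence the pre-activations and $f$ differ from their counterparts in (3) by at most $E$, plus terms that are $o(1)$ in $L^2$.

On $[\tau_*,S]$, the density of $AY$ is at most $C/\tau_*$. As a function of $AY$, $\bar f$ is nondecreasing and has slope at least $1/2$ wherever it is positive. It follows that $|P_j-\pi_{v_j}|\le CE/\tau_*+o(1)$. By (A8) and (A9),
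$$|\tilde\beta_j'-\beta_{v_j}'|\le CE/\tau_*+o(1).$$
Gronwall's inequality and (A11) give
$$\sup_{\tau_*\le\tau\le S}E(\tau)/\tau\le C\exp\big(CS/\tau_*-c/\tau_*^2\big)+o(1).$$
Letting $\tau_*\downarrow0$ here and in (A11) proves the claim about the trigger coordinates. The claim about $\theta_j$ follows from (A7).

Consequently, $f^n$ is within $o(\tau_n)$ in $L^2$ of $AY/2$ on clean inputs and of $\bar f$ on poisoned inputs. The hinge is $1$-Lipschitz, which gives the loss curves.

If poisoning stops at $\tau_{\rm ft}$, take $\tau_*<\tau_{\rm ft}$. All estimates remain valid with $\alpha=0$ and $\lambda=0$ in (A8) after that time. □

### A.5 Proof of Corollary 1

**(a)** We have $L_z^0=1+O_P(r)$. As $\tau\downarrow0$, $1-\ell_0\sim\tau/2$. By the symmetry of $Y$,
$$1-\ell_1\sim\tfrac\tau2\big[\mathbb E(Y+\gamma_+)_+-\mathbb E(Y-\gamma_-)_+\big]=\tfrac\tau2R(\lambda).$$
Now apply Theorem 2.

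**(b)** Lemma 2 shows that $R$ is strictly increasing and that $0<\gamma_-<\lambda<\gamma_+<2\lambda$. Since $H(u)+H(-u)=1$, we have $R=\gamma_-+\int_{\gamma_-}^{\gamma_+}H$. Thus
$$2\lambda>R>\tfrac12(\gamma_++\gamma_-)=\lambda\big[H(\gamma_+)+H(-\gamma_-)\big]\ge\lambda\big[H(2\lambda H(\lambda))+H(-\lambda)\big]>\lambda.$$
The expression before the last inequality is continuous in $\lambda$, so it exceeds $1$ for some $\lambda<1$. Take $\lambda_c=\inf\{\lambda:R(\lambda)>1\}$.

**(c)** As $\mu\to\infty$, $H$ tends to $1/2$ on $(-1,1)$ and to $1$ on $(1,\infty)$, uniformly away from $\pm1$. Hence, uniformly for $\lambda\in[0.6,0.9]$, $\gamma_-=\lambda+o(1)$, and $\gamma_+$ is within $o(1)$ of one of $\lambda$, $1$ and $2\lambda$.

In the middle case, $H(\gamma_+)=1/(2\lambda)+o(1)$ stays away from $1/2$ and $1$. This forces $\mu(\gamma_+-1)=O(1)$ and $H'(\gamma_+)\ge c\mu$. Such a $\lambda$ is not regular, so this case occurs at most once. By monotonicity, there is $\lambda_*$ with $\gamma_+=\lambda+o(1)$ below it and $\gamma_+=2\lambda+o(1)$ above it. Integrating $H$ gives the two formulas for $R$.

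It remains to locate $\lambda_*$. On the line $g_+=u$, equation (2) has slope
$$\lambda\Big[\tfrac12+\Phi\Big(\frac{2u}{\sqrt{1+u^2/\mu^2}}\Big)\Big].\tag{A12}$$
For $\lambda\le2/3$ this is less than $1$, so $\gamma_+\le1$.

For $\lambda=4/5$, substitute $g_+(u)\ge\lambda u$ into (2). Using $\int_0^\infty(1-\Phi)=\varphi(0)<0.4$ and $\Phi(-u)\ge1/2-0.4u$, we obtain
$$g_+(2)\ge0.8\int_0^2\big[\Phi(1.8u)+\Phi(-0.2u)\big]du-o(1)\ge0.8(1.77+0.84)-o(1)>2.$$
For $u\ge2$ and $\mu\ge1$, the slope (A12) exceeds $0.8(1/2+\Phi(1))>1$. So $g_+$ stays above the line, and $\gamma_+\ge1$.

Thus $\lambda_*\in[2/3,4/5]$. For large $\mu$, the two formulas give $R<1$ below $\lambda_*$ and $R>1$ above it. Hence $\lambda_c=\lambda_*$. □

### A.6 Proof of Corollary 2

Since $\gamma_+>\lambda>1$, we have $H'(\gamma_+)\to0$, so $\lambda$ is regular for large $\mu$. Also $A\to\tau$ uniformly on $[0,2]$, $\sup\kappa=O(1/\mu)$, and $0\le\beta_\pm\le2\lambda\tau$. The functions $\beta_\pm$ are therefore uniformly Lipschitz. Consider any subsequential limit.

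In the limit, $Y$ takes the values $\pm1$, with outputs
$$\bar f_+=\tfrac12(\tau+\beta_+),\qquad \bar f_-=\tfrac12\big[(\beta_+-\tau)_+-(\tau-\beta_-)_+\big].$$
Each value of $Y$ contributes between $0$ and $\lambda$ to $\beta_\pm'$. It contributes $\lambda$ when both conditions in $\pi_\pm$ hold strictly, and $0$ when either fails strictly.

While $\tau+\beta_+<2$, the value $Y=1$ contributes to $\beta_+'$, so $\beta_+\ge\lambda\tau>\tau$. Then $Y=-1$ contributes too, and $\beta_+=2\lambda\tau$ until $\tau=2/(1+2\lambda)$. Afterwards only $Y=-1$ contributes, and $\beta_+'=\lambda$ until $\beta_+-\tau=2$. This happens at
$$\tau^\dagger=\frac{2(1+\lambda)}{(1+2\lambda)(\lambda-1)}.$$
Before $\tau^\dagger$, we have $\beta_-'\ge\lambda>1$ whenever $\beta_-<\tau$. Hence $\beta_-\ge\tau$ and $\bar f_-=(\beta_+-\tau)/2$. After $\tau^\dagger$, $\bar f_-$ cannot fall below $1$, because the same rules make it increasing whenever $0<\bar f_-<1$.

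Every subsequential limit thus gives the stated curves. The limiting poisoned curve is convex, starts at $1$, and first vanishes at $\tau^\dagger$. Finally, $2-\tau^\dagger$ has the sign of $\lambda^2-\lambda-1$. □

### A.7 Proof of Corollary 3

The formula follows by integrating $\beta_\pm'=-\kappa(A)\beta_\pm$. The rate tends to $\kappa(A_\infty)>0$.

Put $m=\mu(1-2/A_\infty)$. The equation $\Psi(A_\infty)=0$ reads $\varphi(m)/\Phi(-m)=\mu$. As $\mu\to\infty$, the Mills expansion $\varphi(m)/\Phi(-m)=m+(1+o(1))/m$ gives $\mu-m\sim1/\mu$. Therefore
$$\kappa(A_\infty)=\frac{(\mu-m)\varphi(m)}{2\mu^2}\sim\frac{e\,\varphi(\mu)}{2\mu^3}.\qquad\square$$
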